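# NEARLY OPTIMAL TRIANGULARIZING METRICS FOR THE PROXIMAL NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proximal Newton method of Parente, Lotito, and Solodov for monotone equations, the metric is chosen to make the Newton system triangular. Only the ordering of the unknowns and the diagonal of the metric remain free, and the diagonal entries act as reciprocal step sizes. For skew-symmetric Jacobians $K$, we determine to within 1.5% how small the mean diagonal entry can be made in the worst case. A uniformly random ordering, followed by one convex minimization, gives an expected mean below $1.729\|K\|$ in every dimension $n$, whereas the original rule can require $\sqrt{n-1}\,\|K\|$. In every large even dimension there is a $K$ for which no ordering and no diagonal give less than $1.704\|K\|$. For large condition numbers $\kappa$, we also construct linear equations on which every fixed triangularizing metric needs at least $5.8\kappa^2$ iterations to reduce the slowest error mode by the factor $e$.

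**Key words.** proximal Newton method, variable metric, triangular truncation, random ordering, lower bounds

**AMS subject classifications.** 90C33, 65F10, 15A60, 60B20

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth and monotone, and consider the equation $F(z)=0$. From an approximation $z^k$, the variable metric proximal Newton method of Parente, Lotito, and Solodov [13, section 5] computes

$$
(A_k+\nabla F(z^k))d^k=-F(z^k),\qquad z^{k+1}=z^k-A_k^{-1}F(z^k+d^k), \tag{1.1}
$$

where $A_k$ is symmetric positive definite. We have absorbed the regularization parameter, so our $A_k$ is $(c_kM_k)^{-1}$ in the notation of [13]. The off-diagonal entries of $A_k$ are chosen to make $A_k+\nabla F(z^k)$ triangular. Positive definiteness is then secured by diagonal dominance:

$$
(A_k)_{jj}=\frac1{c_k}+\sum_{l\ne j}|(A_k)_{jl}|. \tag{1.2}
$$

A large metric means short steps. We therefore ask how far (1.2) can be improved if any diagonal and any ordering of the unknowns are allowed. We call the resulting metrics *triangularizing*, and measure their size by $\operatorname{tr}A/n$. The global estimates of [13] start from the squared initial error in the metric, and $\operatorname{tr}A/n$ is its average over errors of unit length. We shall also relate this quantity to the eigenvalues of the iteration.

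The symmetric part of the Jacobian is easily dealt with, so the essential case is that of a skew-symmetric matrix $K$. Define

$$
c_{\rm opt}=\sup_{n}\ \sup_{K=-K^\top\ne0}\ \inf\left\{\frac{\operatorname{tr}A}{n\|K\|}\ \Big|\ A\text{ is a triangularizing metric for }K\right\}.
$$

Our main result is

$$
1.704<c_{\rm opt}<1.729. \tag{1.3}
$$

The upper bound holds in expectation for an ordering drawn without looking at $K$ (Theorem 4.2). The lower bound holds against all $n!$ orderings and all diagonals (Theorem 5.4). The same two constants apply to a mean of the time scales of the error modes, measured against a suitable condition number (Corollary 4.3 and Theorem 5.4). The lower bound also limits the linear convergence rate, including for prescribed sequences of metrics that satisfy the hypotheses of [13] (Corollary 5.5).

Related triangular splittings of linear systems are studied in [6]. When $K$ couples two blocks of variables, ordering one block before the other gives the primal-dual method, for which a rule like (1.2) appears in [14] and any scalar diagonal larger than $\|K\|$ suffices. For general $K$, the step size condition of the explicit method of Malitsky and Tam [7] corresponds to the value $2\|K\|$. By (1.3), the mean diagonal can be brought below this value, but in the worst case by less than 15%.

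The closest earlier results concern triangular truncation. In a prescribed ordering a factor of order $\log n$ is unavoidable [9]. Kashin [5] and Bourgain and Tzafriri [2] bounded the triangular part of a reordered matrix as an operator from $\ell_2$ to $\ell_q$, $q<2$, and [2] also treats random orderings. Together with Grothendieck's inequality, such estimates show that $c_{\rm opt}$ is finite. Oswald and Zhou [12, Theorem 3], following a suggestion of Kashin, proved that every Hermitian $B$ has an ordering in which its strictly triangular part has norm at most $2907\|B\|$. This gives $c_{\rm opt}\le5814$, and later paving estimates [15] would reduce that number.

The result of [12] controls the spectral norm, and in this respect it is stronger than ours. On the other hand, it needs an ordering adapted to the matrix and rests on the solution of the Kadison–Singer problem [8]. Our upper bound has an elementary proof, based on an inequality for the response of a log-determinant minimizer when one unknown is moved (Lemma 4.1). We know of no earlier lower bound for $c_{\rm opt}$ beyond the value 1 given by $n=2$.

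We do not close the gap in (1.3), and all our statements about convergence concern affine $F$.

We conclude with the notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) and Frobenius norms, $e_j$ is a coordinate vector, $\mathbf 1$ is the vector of ones, and $\mathrm i$ is the imaginary unit. We write $A\preceq B$ if $B-A$ is positive semidefinite. For nonsingular $K$, put

$$
|K|=(K^\top K)^{1/2},\qquad \kappa(K)=\|K\|\,\|K^{-1}\|,\qquad \bar\kappa(K)=\|K\|\max_j(|K|^{-1})_{jj}\le\kappa(K).
$$

The index $m$ always runs over odd integers, of both signs unless stated otherwise.

## 2. Triangularizing metrics and the proximal iteration.

We describe an ordering by a vector $t\in[0,1]^n$ with distinct entries: $j$ precedes $l$ if $t_j<t_l$.

**Definition 2.1.** *A symmetric positive definite matrix $A$ is a triangularizing metric for $H\in\mathbb R^{n\times n}$ if there is an ordering $t$ such that $(A+H)_{jl}=0$ whenever $t_j<t_l$.*

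For skew-symmetric $K$, define $W=W_t(K)$ by

$$
W_{jl}=K_{jl}\operatorname{sgn}(t_l-t_j).
$$

This matrix is symmetric with zero diagonal. The triangularizing metrics for $K$ are exactly the positive definite matrices $D-W_t(K)$ with $D$ diagonal. Moreover,

$$
\|W\|_F=\|K\|_F,\qquad \|W\|\le\lceil\log_2n\rceil\,\|K\|. \tag{2.1}
$$

For the inequality, cut the ordering into two halves. The part of $W$ joining them has norm at most $\|K\|$, and the two diagonal blocks are treated recursively.

We shall use the Fourier series of the sign function in $L^2(-1,1)$:

$$
\operatorname{sgn}x=-\mathrm i\sum_m v_me^{\mathrm i\pi mx},\qquad v_m=\frac2{\pi m},\qquad \sum_mv_m^2=1. \tag{2.2}
$$

The functions $e^{\mathrm i\pi mx}$ are orthonormal on $[0,1]$. The series (2.2) expands $W$ as $\sum_m v_mK_m$, where

$$
K_m=U_m^*(-\mathrm iK)U_m,\qquad U_m=\operatorname{diag}(e^{\mathrm i\pi mt_j}). \tag{2.3}
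$$

Each $K_m$ is Hermitian, with zero diagonal and norm $\|K\|$. The matrices $v_mK_m$ and $v_{-m}K_{-m}$ are complex conjugates.

Now let $F(z)=K(z-z^*)$. Then (1.1) with $A_k=A$ reduces to

$$
z^{k+1}-z^*=R(z^k-z^*),\qquad R=(I+A^{-1}K)^{-1}. \tag{2.4}
$$

The next result describes the modes of this iteration.

**Lemma 2.2.** *Let $K$ be skew-symmetric and nonsingular, let $A$ be symmetric positive definite, and let $\theta_1\ge\dots\ge\theta_n$ be the singular values of $A^{1/2}K^{-1}A^{1/2}$. Then the following hold.*

1. *$R$ is normal in the inner product $\langle A\cdot,\cdot\rangle$, and its eigenvalues have moduli $(1+\theta_j^{-2})^{-1/2}$.*
2. *$\sum_j\theta_j\le\operatorname{tr}(A|K|^{-1})$.*
3. *If $s>0$ and $A+\mathrm isK$ is positive semidefinite on a subspace of $\mathbb C^n$ of dimension $n/2+p$, then at least $2p$ of the $\theta_j$ satisfy $\theta_j\ge s$.*

*Proof.* The matrix $B=A^{-1/2}KA^{-1/2}$ is skew-symmetric with singular values $1/\theta_j$, and $A^{1/2}RA^{-1/2}=(I+B)^{-1}$. This gives item 1.

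Write $K^{-1}=|K|^{-1/2}U|K|^{-1/2}$ with $U$ orthogonal. By the Cauchy–Schwarz inequality for the nuclear norm, $\sum_j\theta_j\le\|A^{1/2}|K|^{-1/2}\|_F^2$, which is item 2.

Finally, $A+\mathrm isK$ is congruent to $I+\mathrm isB$, and the spectrum of $\mathrm iB$ is symmetric about zero. Hence it has exactly $n/2+\frac12\#\{j\mid\theta_j\ge s\}$ nonnegative eigenvalues. Item 3 follows from the minimax principle. ∎

Thus the $j$th mode needs at least $2\theta_j^2$ iterations to decrease by the factor $e$, and this count is asymptotically exact for large $\theta_j$.

Two examples show that both the diagonal (1.2) and the ordering have to be changed.

**Example 2.3.** Starting from $C_1=0$, define

$$
C_{2n}=\begin{pmatrix}C_n&C_n+I\\ C_n-I&-C_n\end{pmatrix}.
$$

By induction, $C_n$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $C_n^2=-(n-1)I$. Let $n\ge32$ be a power of two, and let $K=C_n/\sqrt{n-1}$, an orthogonal matrix.

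The rule (1.2) gives diagonal entries larger than $\sqrt{n-1}$. By (2.1), $A_k\succeq aI$ with $a=\sqrt{n-1}-\log_2n>0$. Hence (2.4) yields

$$
\|z^{k+1}-z^*\|\ge(1+1/a)^{-1}\|z^k-z^*\|
$$

for every choice of $c_k$. In particular, the superlinear convergence suggested at the end of [13, section 5.1] does not hold in general.

**Example 2.4.** Fix an ordering, let $\Sigma_{jl}=\operatorname{sgn}(t_l-t_j)$, and let $K$ be the polar factor of $\Sigma$, which is skew-symmetric of norm one. If $D\succeq W_t(K)$, then $\operatorname{tr}D\ge\langle\mathbf 1,W_t(K)\mathbf 1\rangle$. The right-hand side is the nuclear norm of $\Sigma$, which is asymptotic to $(2/\pi)n\ln n$; see [9].

## 3. The algorithm.

We order the unknowns at random and choose the diagonal so that, in the skew-symmetric case, the *inverse* of the metric has constant diagonal.

**Algorithm 3.1.** **Input:** *A matrix $H=S+K$, with $S$ symmetric positive semidefinite and $K\ne0$ skew-symmetric. Set $g=3/(2\|K\|)$.*

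**Ordering:** *Draw $t_1,\dots,t_n$ independently and uniformly from $[0,1]$, and form $W=W_t(K)$.*

**Diagonal:** *Among diagonal matrices $D\succ W$, minimize*

$$
g\operatorname{tr}D-\log\det(D-W). \tag{3.1}
$$

**Output:** *$A=D-W+\lambda_{\max}(S)I-S$.*

Problem (3.1) is a smooth convex problem in $n$ variables. Its solution is a point on the central path of the semidefinite program $\min\{\operatorname{tr}D\mid D\succeq W\}$, familiar from the max-cut relaxation [4].

**Proposition 3.1.** *Problem (3.1) has a unique solution, and the output is a triangularizing metric for $H$. The matrix $G=(D-W)^{-1}$ satisfies*

$$
G_{jj}=g\quad\text{for all }j,\qquad g\operatorname{tr}D=n+\operatorname{tr}(WG). \tag{3.2}
$$

*Proof.* The objective is strictly convex. It equals $\sum_j(g\lambda_j-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $D-W$, so its sublevel sets are compact. The optimality condition is $G_{jj}=g$, and taking the trace in $(D-W)G=I$ completes (3.2). Finally, $A\succeq D-W\succ0$, and $A+H=D-W+K+\lambda_{\max}(S)I$ is triangular in the ordering $t$. ∎

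## 4. Analysis of the algorithm.

Assume for now that $S=0$, so that $A=D-W$. This matrix depends only on the order of the $t_j$, and so takes finitely many values. By (3.2), we have to bound $\mathbb E\operatorname{tr}(WG)$. We use two standard devices, elimination of one coordinate (the cavity method) and an exchangeable pair.

Fix an index $j$. Delete row and column $j$ from $A$, invert the result, and restore that row and column as zeros. Call this matrix $C$, and put

$$
w=We_j,\qquad h=Cw.
$$

Then $h_j=0$ and $\langle h,Ah\rangle=\langle w,h\rangle$. The block inversion formula and $G_{jj}=g$ give

$$
Ge_j=g(e_j+h),\qquad G=C+g(e_j+h)(e_j+h)^\top. \tag{4.1}
$$

Let $\tilde t$ be obtained from $t$ by replacing $t_j$ with an independent uniform variable $\tilde t_j$. A tilde marks quantities computed from $\tilde t$. The pair $(t,\tilde t)$ is exchangeable.

The difficulty is that $C$ depends on $t_j$, because the whole diagonal $D$ reacts when one unknown is moved. The next lemma shows that this reaction has a favorable sign.

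**Lemma 4.1.** *For every bounded measurable function $u=u(t)$ with values in $\mathbb R^n$,*

$$
2\,\mathbb E\langle u,h\rangle\le\mathbb E\langle w,h\rangle+\mathbb E\langle\tilde u,C\tilde u\rangle. \tag{4.2}
$$

*Proof.* Let $\Delta$ be $\tilde D-D$ with its $j$th diagonal entry replaced by zero. Outside row and column $j$, the matrices $W$ and $\tilde W$ agree, so $\tilde A-A$ agrees there with $\Delta$. Consequently,

$$
C-\tilde C=C\Delta\tilde C,\qquad \langle h,\tilde Ah\rangle=\langle w,h\rangle+\langle h,\Delta h\rangle.
$$

By (3.2) and (4.1), for each $l\neq j$,

$$
C_{ll}+gh_l^2=g=\tilde C_{ll}+g\tilde h_l^2.
$$

Multiplying by $\Delta_{ll}$ and summing, we obtain

$$
g\big(\langle h,\Delta h\rangle-\langle\tilde h,\Delta\tilde h\rangle\big)=-\operatorname{tr}(\Delta C\Delta\tilde C)\le0,
$$

since $\Delta C\Delta$ and $\tilde C$ are positive semidefinite. Exchanging $t$ and $\tilde t$ reverses the sign of $\Delta$, so $\mathbb E\langle\tilde h,\Delta\tilde h\rangle=-\mathbb E\langle h,\Delta h\rangle$. Hence $\mathbb E\langle h,\Delta h\rangle\le0$, that is,

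$$
\mathbb E\langle h,\tilde Ah\rangle\le\mathbb E\langle w,h\rangle.
$$

Since $h_j=0$ and $\tilde C$ inverts $\tilde A$ on the other coordinates,

$$
2\langle u,h\rangle\le\langle h,\tilde Ah\rangle+\langle u,\tilde Cu\rangle.
$$

Take expectations, and exchange $t$ and $\tilde t$ in the last term. ∎

The choice $u=w$ leads to the constant 2. To go below it, we damp the lowest frequencies of $w$.

**Theorem 4.2.** *The output of Algorithm 3.1 satisfies*

$$
\frac1n\mathbb E\operatorname{tr}A\le1.7285\,\|K\|+\lambda_{\max}(S)-\frac1n\operatorname{tr}S.
$$

*In particular, $c_{\rm opt}<1.729$.*

*Proof.* The contribution of $S$ is explicit, so assume that $S=0$. By scaling, assume that $\|K\|=1$ and $g=3/2$. Put $q_{\pm1}=2/3$, $q_{\pm3}=8/9$, and $q_m=1$ otherwise. The matrix

$$
W'=W-\sum_{|m|\le3}(1-q_m)v_mK_m
$$

is real symmetric with zero diagonal. Define the real numbers

$$
\xi=\frac1n\mathbb E\operatorname{tr}(WG),\qquad \xi_m=\frac{v_m}n\mathbb E\operatorname{tr}(K_mG).
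$$

We apply Lemma 4.1 with $u=\frac43W'e_j$. By (4.1),

$$
g\langle w,h\rangle=(WG)_{jj},\qquad g\langle u,h\rangle=\tfrac43(W'G)_{jj}. \tag{4.3}
$$

For fixed $t$, (2.2) and (2.3) give the following expansion in $L^2(d\tilde t_j)$:

$$
\tilde u=\frac43\sum_mq_mv_me^{\mathrm i\pi m(\tilde t_j-t_j)}K_me_j.
$$

The matrix $C=G-g^{-1}Ge_je_j^\top G$ does not depend on $\tilde t_j$. Parseval's identity therefore yields

$$
g\,\mathbb E\big[\langle\tilde u,C\tilde u\rangle\mid t\big]=\frac{16}9\sum_mq_m^2v_m^2\Big(g(K_mGK_m)_{jj}-|(K_mG)_{jj}|^2\Big). \tag{4.4}
$$

From $K_m^2\preceq I$ and $\operatorname{tr}G=gn$, and from Jensen's inequality, we have

$$
\frac gn\sum_j(K_mGK_m)_{jj}\le g^2,\qquad \frac{v_m^2}n\sum_j\mathbb E|(K_mG)_{jj}|^2\ge\xi_m^2.
$$

Multiply (4.2) by $g/n$, sum over $j$, and use (4.3) and (4.4). The result is

$$
\frac83\Big(\xi-\sum_m(1-q_m)\xi_m\Big)\le\xi+\frac{16}9\Big(\alpha g^2-\sum_mq_m^2\xi_m^2\Big),
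$$

where

$$
\alpha=\sum_mq_m^2v_m^2=1-\frac8{\pi^2}\cdot\frac{422}{729}<0.5308.
$$

Completing the square gives

$$
\frac83(1-q_m)\xi_m-\frac{16}9q_m^2\xi_m^2\le\Big(\frac{1-q_m}{q_m}\Big)^2,
$$

and the right-hand sides add up to $2(\frac14+\frac1{64})=\frac{17}{32}$. Hence $\frac53\xi\le4\alpha+\frac{17}{32}$. By (3.2),

$$
\frac1n\mathbb E\operatorname{tr}A=\frac{1+\xi}g\le\frac{211}{240}+\frac85\alpha<1.7285.\qquad∎
$$

The term involving $S$ cannot be reduced in general. Indeed, a triangularizing metric for $S=\mathbf 1\mathbf 1^\top/n$ has off-diagonal entries $-1/n$, and $\langle\mathbf 1,A\mathbf 1\rangle>0$ forces $\operatorname{tr}A/n>1-1/n$.

**Corollary 4.3.** *If $H=K$ is skew-symmetric and nonsingular, then the output of Algorithm 3.1 satisfies*

$$
\mathbb E\,\frac1n\sum_j\theta_j\le1.7285\,\bar\kappa(K).
$$

*Proof.* Since $\mathbb EW=0$, Lemma 2.2 gives $\mathbb E\sum_j\theta_j\le\mathbb E\operatorname{tr}(D|K|^{-1})$. The diagonal entries of $D$ are positive, so Theorem 4.2 gives the claim. ∎

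In Example 2.3 we have $\bar\kappa(K)=1$. There the expected mean of the $\theta_j$ is below $1.729$, while under (1.2) every $\theta_j$ is at least $\sqrt{n-1}-\log_2n$.

## 5. Lower bounds for all orderings and diagonals.

We now construct matrices for which no ordering does much better than Theorem 4.2 guarantees. We use three published results.

**Concentration** [10, Theorem 5.17]. If $Q$ is Haar distributed on $SO(n)$ and $f$ is $L$-Lipschitz in the Frobenius norm, then for $s>0$,

$$
\mathbb P\{f(Q)\ge\mathbb Ef(Q)+s\}\le\exp\big(-(n-2)s^2/(24L^2)\big). \tag{5.1}
$$

**Asymptotic freeness** [3]. Let $B_n,T_n$ be deterministic real matrices, bounded in norm, each sequence having a limiting $*$-distribution. If $Q$ is Haar distributed on $O(n)$, then $QB_nQ^\top$ and $T_n$ are asymptotically $*$-free with respect to $\frac1n\mathbb E\operatorname{tr}$.

**The Akemann–Ostrand formula** [1, 16]. Let $b_m$ be the generators of a free product of two-element groups, in the left regular representation. For any finite sum with real coefficients and at least two terms,

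$$
\Big\|\sum_m a_mb_m\Big\|=\min_{s\ge0}\Big\{2s+\sum_m\big(\sqrt{s^2+a_m^2}-s\big)\Big\}. \tag{5.2}
$$

### 5.1. Construction and properties of the example.

The right-hand side of (5.2) is at most $2(\sum_m a_m^2)^{1/2}$. Thus $b=\sum_mv_mb_m$ converges in norm. Put

$$
c_*=\|b\|,
$$

and let $\nu$ be the distribution of $b$ under the canonical trace. This trace is faithful and vanishes on words of odd length. Hence $\nu$ is symmetric, and $c_*$ is the largest point of its support.

**Lemma 5.1.** *It holds that $c_*>1.704$.*

*Proof.* For $y\in[0,1]$, the Cauchy–Schwarz inequality gives

$$
\sqrt{s^2+v^2}-s\ge|v|\sqrt{y(2-y)}-sy.
$$

Take $y_{\pm1}=0.5748$, $y_{\pm3}=0.18$, and $y_m=2/m^2$ otherwise. Since $\sum_{m>0}m^{-2}=\pi^2/8$, we have $\sum_my_m<2$. Applying (5.2) to partial sums and passing to the limit, we get

$$
c_*\ge\frac4\pi\sum_{m>0}\frac{\sqrt{y_m(2-y_m)}}m.
$$

The first two terms of the sum exceed $0.9050$ and $0.1907$. For $m\ge5$, the term is $2m^{-2}\sqrt{1-m^{-2}}\ge2m^{-2}-1.02m^{-4}$. Since $\sum_{m>0}m^{-4}=\pi^4/96$, these terms add up to more than $0.2427$. Therefore $c_*>\frac4\pi\cdot1.3384>1.704$. ∎

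Let $n$ be large and even, and set $r=2\lfloor\sqrt n\rfloor$ and $\ell=\lceil\log_2n\rceil$. For even $p$, let $J_p$ be the $p\times p$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Draw $Q$ from the Haar measure on $SO(n)$, denote its first $r$ columns by $X$, and put

$$
K^0=Q\,(0_r\oplus J_{n-r})\,Q^\top.
$$

The random variables whose expectations we compute below do not change when the first column of $Q$ is negated. We may therefore compute with Haar measure on $O(n)$, which is invariant under all permutations of the coordinates. For every ordering, the map $Q\mapsto W_t(K^0)$ is 2-Lipschitz in the Frobenius norm, by (2.1).

**Proposition 5.2.** *Let $0<c<c_*$. With probability tending to one as $n\to\infty$, every ordering $t$ and every diagonal $D\succeq W_t(K^0)$ satisfy $\operatorname{tr}D\ge cn$.*

*Proof.* Write $W=W_t(K^0)$. We first show that, for every Lipschitz function $\varphi$,

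$$
\frac1n\mathbb E\operatorname{tr}\varphi(W)\to\int\varphi\,d\nu. \tag{5.3}
$$

The left-hand side does not depend on the ordering, so take $t_j=j/n$. By asymptotic freeness, $(-\mathrm iK^0,\operatorname{diag}t)$ converges in distribution to a free pair $(\beta,x)$. Here $\beta$ is a self-adjoint unitary of trace zero, and $x$ is uniform on $[0,1]$.

Put $u_m=e^{\mathrm i\pi mx}$. For $m\ne m'$, the element $u_mu_{m'}^*$ has trace zero. Freeness then shows that every nonempty reduced word in the involutions $u_m^*\beta u_m$ has trace zero. These involutions thus have the same joint distribution as the $b_m$. It follows that $W_N=\sum_{|m|\le N}v_mK^0_m$ converges in distribution to $\sum_{|m|\le N}v_mb_m$.

Since $\mathbb E(K^0_{jl})^2\le1/(n-1)$, convergence of Riemann sums gives

$$
\limsup_{n\to\infty}\frac1n\mathbb E\|W-W_N\|_F^2\le\sum_{|m|>N}v_m^2.
$$

For symmetric matrices, $\|\varphi(B)-\varphi(B')\|_F\le\operatorname{Lip}(\varphi)\|B-B'\|_F$. Letting $N\to\infty$ therefore proves (5.3).

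Next, fix $c'\in(c,c_*)$. Choose a Lipschitz function $\varphi\ge0$ with compact support in $[c',\infty)$ and $\int\varphi\,d\nu=1$. Then $Y=\varphi(W)$ is positive semidefinite, and $\operatorname{tr}(WY)\ge c'\operatorname{tr}Y$.

Moving the first unknown of an ordering to the last position conjugates $W$ by a diagonal sign matrix, and so leaves the diagonal of $Y$ unchanged. Any index can be brought to the first position by such moves. Hence $\mathbb EY_{jj}$ is independent of $j$ and of the ordering, and it tends to 1 by (5.3).

By (5.1), each $Y_{jj}$ has variance $O(1/n)$. Thus

$$
f_t(Q)=\Big(\sum_j(Y_{jj}-1)^2\Big)^{1/2}
$$

has expectation $o(\sqrt n)$. It is also $O(1)$-Lipschitz. For fixed $\eta>0$, (5.1) gives $\mathbb P\{f_t>\eta\sqrt n\}\le e^{-\Omega(n^2)}$. There are only $n!$ orderings, so with probability tending to one, $f_t\le\eta\sqrt n$ for all of them.

On this event we rescale $Y$ to a dual feasible matrix, in the spirit of [11]. Put

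$$
B=\operatorname{diag}\big(\max\{1,Y_{jj}\}^{-1/2}\big),\qquad Y'=BYB.
$$

Then $Y'\succeq0$, $Y'_{jj}\le1$, and

$$
\|Y'-Y\|_F\le2\|Y\|\,\|I-B\|_F\le\eta\sqrt n\,\max\varphi.
$$

If $D\succeq W$, then the entries of $D$ are nonnegative. Using $\|W\|_F\le\sqrt n$ and $\operatorname{tr}Y\ge(1-\eta)n$, we obtain

$$
\operatorname{tr}D\ge\operatorname{tr}(DY')\ge\operatorname{tr}(WY')\ge\big(c'(1-\eta)-\eta\max\varphi\big)n.
$$

For small $\eta$ this is at least $cn$. ∎

To pass from the trace to the rate, we show that on most of the kernel of $K^0$ a metric with moderate entries acts as its mean diagonal entry.

**Lemma 5.3.** *With probability tending to one, the following hold.*

1. *For every ordering $t$ and every diagonal $D$ with entries in $[0,\ell^3]$,*
$$
\big\|X^\top\big(D-\tfrac{\operatorname{tr}D}nI-W_t(K^0)\big)X\big\|_F\le\ell^4.
$$
2. *$\|X^\top e_j\|\le\sqrt{r/n}+n^{-1/3}$ for every $j$.*

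*Proof.* Fix $t$ and $D$, and let $x,y$ be columns of $X$, possibly equal. The matrix $B=D-\frac{\operatorname{tr}D}nI$ has trace zero and norm at most $\ell^3$. We have $\mathbb E\langle x,Bx\rangle^2=2\|B\|_F^2/(n(n+2))$. For distinct columns, conditioning on $x$ gives $\mathbb E\langle x,By\rangle^2\le\|B\|^2/(n-1)$. Both quantities are at most $2\ell^6/n$.

By permutation invariance, $\mathbb E\langle x,W_t(K^0)y\rangle^2$ is unchanged if the $t_j$ are drawn uniformly and independently. Write

$$
\langle x,W_t(K^0)y\rangle=\sum_{j<l}a_{jl}s_{jl},\qquad a_{jl}=K^0_{jl}(x_jy_l+x_ly_j),\quad s_{jl}=\operatorname{sgn}(t_l-t_j).
$$

Signs on disjoint pairs are uncorrelated, and $\mathbb Es_{jl}s_{jp}=1/3$ for distinct $j,l,p$. For fixed $Q$, the second moment of this sum is therefore

$$
\frac13\sum_{j<l}a_{jl}^2+\frac13\sum_j\Big(\sum_la_{jl}\Big)^2.
$$

The second term vanishes because $K^0x=K^0y=0$. The rows and columns of $K^0$ have norm at most one, so the first term is at most $\frac13\sum_j(x_j^4+y_j^4)$. This has expectation $2/(n+2)$.

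The norm in item 1 thus has expectation $O(r\ell^3/\sqrt n)=O(\ell^3)$. By (2.1), it is $O(\ell^3)$-Lipschitz in $Q$. By (5.1), it exceeds $\ell^4$ with probability at most $e^{-\Omega(n\ell^2)}$. It is convex in $D$, so it suffices to consider the $2^n$ diagonals with entries in $\{0,\ell^3\}$. A union bound over $2^nn!$ cases proves item 1.

Item 2 follows from (5.1), since $\|X^\top e_j\|$ is 1-Lipschitz with expectation at most $\sqrt{r/n}$. ∎

### 5.2. Lower bounds on the metric and on the rate.

We now place slow modes in the kernel of $K^0$.

**Theorem 5.4.** *Let $0<c<c_*$. For every sufficiently large even $n$ and every $\kappa\ge n$, there is a skew-symmetric $K\in\mathbb R^{n\times n}$ with $\|K\|=1$ and $\kappa(K)=\kappa$ such that every triangularizing metric $A$ for $K$ satisfies*

$$
\frac1n\operatorname{tr}A\ge c,\qquad \frac1n\sum_j\theta_j\ge c\,\bar\kappa(K),\qquad \theta_1\ge c\,\kappa.
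$$

*In particular, $c_{\rm opt}\ge c_*>1.704$.*

*Proof.* Choose $c_1>c$ and $\eta>0$ with $c_1+3\eta<c_*$. Fix $Q$ satisfying Lemma 5.3, and satisfying Proposition 5.2 with the constant $c_1+3\eta$. Put

$$
K=Q\,(\kappa^{-1}J_r\oplus J_{n-r})\,Q^\top.
$$

All the terms $o(1)$ below are uniform in $\kappa\ge n$ and in the metric.

Let $A=D-W_t(K)\succ0$. Let $D'$ have the entries $\min\{D_{jj},\ell^3\}$, and put $A'=D'-W_t(K)$. Then $A'\preceq A$ and $\|A'\|\le2\ell^3$. Split a vector as $x+y$, with $y$ supported on the truncated coordinates and $x$ on the others. By (2.1),

$$
\langle x+y,A'(x+y)\rangle\ge-2\ell\|x\|\|y\|+(\ell^3-\ell)\|y\|^2\ge-\frac{\ell^2}{\ell^3-\ell}\|x\|^2.
$$

Also, $\|W_t(K)-W_t(K^0)\|\le\ell/n$. Hence $D'+o(1)I\succeq W_t(K^0)$, and Proposition 5.2 gives

$$
\frac1n\operatorname{tr}A\ge\frac1n\operatorname{tr}D'\ge c_1+3\eta-o(1).
$$

This proves the first assertion.

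Apply item 1 of Lemma 5.3 to $D'$. The matrix there has at most $\ell^8/\eta^2=o(r)$ eigenvalues below $-\eta$. Consequently, for large $n$, the complex span of the columns of $X$ contains a subspace $E$ of dimension $(1-o(1))r$ on which $x^*A'x\ge(c_1+\eta)\|x\|^2$.

Let $E_+$ be the eigenspace of $\mathrm iK$ for the eigenvalue 1. It has dimension $(n-r)/2$ and is orthogonal to $E$. For $x\in E$ and $y\in E_+$, we have $|x^*Kx|\le\|x\|^2/\kappa$ and $x^*Ky=0$. Therefore

$$
(x+y)^*(A+\mathrm ic_1\kappa K)(x+y)\ge\eta\|x\|^2-4\ell^3\|x\|\|y\|+(c_1\kappa-2\ell^3)\|y\|^2.
$$

Since $\kappa\ge n$, the right-hand side is nonnegative for large $n$. The dimension of $E\oplus E_+$ is $n/2+(\frac12-o(1))r$. By item 3 of Lemma 2.2, at least $(1-o(1))r$ of the $\theta_j$ satisfy $\theta_j\ge c_1\kappa$. This proves the third assertion and shows that

$$
\frac1n\sum_j\theta_j\ge(c_1-o(1))\frac{\kappa r}n.
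$$

Finally, $|K|^{-1}=I+(\kappa-1)XX^\top$ and $\kappa r/n\ge r\to\infty$. Item 2 of Lemma 5.3 thus gives $\bar\kappa(K)\le(1+o(1))\kappa r/n$, and the second assertion follows. ∎

Theorems 4.2 and 5.4 establish (1.3). It remains to show that varying the metric as in [13] does not improve the worst-case rate. The standing assumptions there are

$$
\inf_kc_k>0,\qquad \lambda_lI\preceq M_k\preceq\lambda_uI,\qquad M_k\preceq(1+\eta_k)M_{k+1}, \tag{5.4}
$$

where $0<\lambda_l<\lambda_u$, $\eta_k>0$, and $\sum_k\eta_k<\infty$.

**Corollary 5.5.** *There is $n_0$ such that, for every even $n\ge n_0$ and every $\kappa\ge n_0$, some skew-symmetric $K\in\mathbb R^{n\times n}$ with $\kappa(K)=\kappa$ has the following property. Let $A_k=(c_kM_k)^{-1}$ be any prescribed sequence of triangularizing metrics for $K$ satisfying (5.4), with orderings that may depend on $k$. Then, for $F(z)=K(z-z^*)$ and some starting point, the iterates (1.1) satisfy*

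$$
\liminf_{k\to\infty}\|z^k-z^*\|^{1/k}\ge\Big(1+\frac1{(1.704\,\kappa)^2}\Big)^{-1/2}\ge\exp\Big(-\frac1{5.8\,\kappa^2}\Big).
$$

*Proof.* Apply Theorem 5.4 with $c=1.704$ in one large even dimension $n_0$, and take the direct sum with $J_{n-n_0}$. Every triangularizing metric for this sum is block diagonal, and so has $\theta_1\ge1.704\kappa$.

The matrices $M_k\prod_{p<k}(1+\eta_p)$ are nondecreasing and bounded. Hence $M_k$ has a positive definite limit. Choose $j,l$ with $K_{jl}\ne0$. In every ordering $|(A_k)_{jl}|=|K_{jl}|$, so $c_k=|(M_k^{-1})_{jl}|/|K_{jl}|$ also converges, and its limit is positive by (5.4). Thus $A_k\to A\succ0$. As there are finitely many orderings, $A$ is triangularizing.

The iteration matrices $R_k$ in (2.4) are invertible and converge to the matrix $R$ associated with $A$. We work in the norm induced by $A$. By Lemma 2.2, there is an orthogonal $R$-invariant decomposition $V_1\oplus V_2$ such that $R$ multiplies norms on $V_1$ by $\rho=(1+\theta_1^{-2})^{-1/2}$ and has norm at most some $\rho'<\rho$ on $V_2$.

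Put $\epsilon_k=\|R_k-R\|$. If $x_1\in V_1$, $x_2\in V_2$, and $\|x_2\|\le\|x_1\|$, then the $V_1$ component of $R_k(x_1+x_2)$ has norm at least $(\rho-2\epsilon_k)\|x_1\|$. Its $V_2$ component has norm at most $(\rho'+2\epsilon_k)\|x_1\|$. This cone is therefore invariant from some index $k_0$ on. By invertibility, choose $z^0$ so that $0\ne z^{k_0}-z^*\in V_1$. The lower limit in the assertion is then at least $\rho$. ∎

The order $\kappa^2$ in Corollary 5.5 is exact. Indeed, [12, Theorem 3] applied to $\mathrm iK$ gives an ordering with $\|W\|\le\gamma\|K\|$ for an absolute constant $\gamma$, and the metric $2\gamma\|K\|I-W$ has $\theta_1\le3\gamma\kappa$. We have not determined the best constant for this slowest mode. For the mean diagonal entry, it remains open whether $c_{\rm opt}=c_*$.
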